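# An approximate complete class theorem for high-dimensional mean tests via the weighted $L_2$-norm and projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the equality of high-dimensional mean vectors are often improved by adding a projection to an $L_2$-type statistic. We prove that every test behaves like a test of this kind, outside a set of alternatives whose size we determine. For $k$ normal populations with arbitrary covariance matrices, any test has the same size, and nearly the same power, as a test built from one weighted $L_2$-norm and $m$ projections. The exceptions form a fraction at most $m^{-(1-o(1))/\tau}$ of the local alternatives of each length, where $\tau$ is the signal-to-noise ratio per coordinate. The exponent is sharp, and the maximum test is extremal. For two samples with unknown, unequal and generically oriented covariance matrices, and $p/n\to\infty$, the norm can be taken to be the Chen–Qin statistic. We also find the exact price of power enhancement. A test that gives up $\eta$ in average power can beat the $L_2$ test on a fraction at most $\eta^{(1+o(1))/\tau}$ of the alternatives, and one thresholded projection attains this bound.

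## 1. Introduction

When the variables far outnumber the observations, no test of mean vectors is powerful in every direction. Choosing a statistic amounts to choosing the alternatives that it will detect. Many statistics have been proposed on this basis, but little is known about which choices are possible in principle.

Let $\mathbf x_{i1},\dots,\mathbf x_{in_i}$, $i=1,\dots,k$, be independent samples from $p$-variate populations with means $\mu_i$ and covariance matrices $\Sigma_i$, and put $n=\sum_i n_i$. We consider
$$H_0:\mu_1=\dots=\mu_k\qquad\text{versus}\qquad H_1:\text{not }H_0.\tag{1.1}$$

Bai and Saranadasa (1996) replaced Hotelling's statistic by a squared Euclidean distance. Chen and Qin (2010) and Hu et al. (2017) extended this test to unequal covariance matrices and to several populations. Building on Jiang et al. (2022), Li, Niu, Hong and Bai (2024) inserted the weight $W=B+\alpha\alpha^\top$, with $B$ diagonal, so that their statistic is a weighted $L_2$-norm plus one squared projection. They gave conditions under which it is asymptotically at least as efficient as the unweighted statistic, and found it much more powerful against many weak signals of one sign. They presented it as a unified framework that also covers supremum-type tests (Cai et al., 2014), and suggested studying other weights, in particular a random $\alpha$. Wang (2026)&nbsp;studies calibration and power benchmarks for such tests. Other improvements of the $L_2$ test use screening or higher powers (Fan et al., 2015; Xu et al., 2016; Kock and Preinerstorfer, 2023).

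Two questions follow. Is "a norm plus projections" one device among many, or does it exhaust what a test can do? And how much can be gained over the $L_2$ test at a given cost?

The closest results on arbitrary tests are the following. Janssen (2000) showed that, on a ball of fixed radius, a power function is nearly flat on the orthogonal complement of a finite-dimensional subspace. This does not reach the $L_2$ test, which operates at radius $p^{1/4}$. Kock and Preinerstorfer (2019) showed that every test can be improved somewhere. Kock and Preinerstorfer (2021) showed that the set where the $L_2$ test is improved has vanishing relative volume. These results do not describe the power function on that set. Detection of a prescribed set of directions is a different problem; see Abdalla et al. (2026).

We answer both questions for normal populations.

1. Every test is equivalent to a function of one weighted $L_2$-norm and $m$ projections, outside an exceptional set (Theorem 2.1). The bound on this set is nonasymptotic and has the optimal exponent. For tests that treat the variables symmetrically, the two ingredients of Li et al. suffice (Theorem 2.2).
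2. For two samples with unknown covariance matrices and $p\gg n$, the equivalent test uses the unweighted norm and projections that do not depend on the unknown eigenvectors (Theorem 2.3).
3. We determine the largest fraction of alternatives at which a test can have a given power, and the exact trade-off between gain and loss (Theorems 2.4 and 2.5). One projection is optimal in both problems.

The proofs combine the PAC-Bayesian change of measure (Catoni, 2007), the energy increment argument of Frieze and Kannan (1999), and concentration on the sphere, which Kock and Preinerstorfer (2021) also used. The main step is to split the sampling noise in two. One half pays for a supremum over all shifts of the mean, and the other makes the power function Lipschitz. The resulting reduction of a rare event to a shift resembles those of Chatterjee and Dembo (2016) and Eldan (2018), but needs no complexity assumption on the test.

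We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_E$ for the orthogonal projection onto a subspace $E$. The letter $Z$ denotes a standard normal vector, $\Phi$ the standard normal distribution function, and $z_\vartheta$ its upper $\vartheta$ quantile. Kullback–Leibler divergence is written KL, and $t_+=\max(t,0)$.

Section 2.1 gives the complete class theorem, Section 2.2 treats unknown covariance matrices, and Section 2.3 derives the limits of power enhancement. Section 3 concludes. All proofs are in Appendix A.

## 2. Methodology and main results

### 2.1. Reduction of an arbitrary test

Throughout, the populations are normal and the $\Sigma_i$ are positive definite. A *test* is any measurable function of the data, with values in $[0,1]$, that is unchanged when the same vector is added to all observations.

Let $H$ be a $k\times(k-1)$ matrix with orthonormal columns orthogonal to $\mathbf 1_k$. Put $N=(k-1)p$ and
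$$y=\operatorname{vec}\{(\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_k)H\}\sim\mathcal N(\delta,\Omega),\qquad X=\Omega^{-1/2}y\sim\mathcal N(\theta,I_N).$$
Then $H_0$ says that $\delta=0$. We write $\beta_\phi$ for the power function of a test $\phi$.

Fix a positive definite matrix $G$. Let $\pi_r$ be the uniform distribution on the alternatives with $\delta^\top G\delta=r^2$, that is, the law of $rG^{-1/2}Z/\|Z\|$. For example, $G=kI_{k-1}\otimes B$ gives the distance $\sum_{i<l}(\mu_i-\mu_l)^\top B(\mu_i-\mu_l)$. Define
$$Q=y^\top\Omega^{-1}G^{-1}\Omega^{-1}y,\qquad A_r=\frac{r^2}{N}\,\Omega^{-1/2}G^{-1}\Omega^{-1/2},$$
$$\tau_r=\|A_r\|,\qquad \lambda_r=\{\operatorname{tr}(A_r^2)/2\}^{1/2}.$$
Here $\lambda_r$ is the average shift of $Q$ in null standard deviations, so the local alternatives are those with $\lambda_r$ bounded. The number $\tau_r$ is the largest average signal-to-noise ratio in a single direction. In the *spherical case* $G=\Omega^{-1}$,
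$$Q=\|X\|^2,\qquad \tau_r=r^2/N,\qquad\lambda_r=r^2/\sqrt{2N}.$$

**Theorem 2.1.** *For every $\varepsilon\in(0,1)$ and $M>0$ there is a constant $C=C(\varepsilon,M)$ with the following property. Let $k,p,n_i,\Sigma_i,G$ and the test $\phi$ be arbitrary, and let $2\le m\le N$. Then there are vectors $\alpha_1,\dots,\alpha_m$ and a test*
$$\psi=\psi(Q,\alpha_1^\top y,\dots,\alpha_m^\top y)\tag{2.1}$$
*such that $\beta_\psi(0)=\beta_\phi(0)$ and*
$$\pi_r\{|\beta_\phi-\beta_\psi|>\varepsilon\}\le\exp\Big\{-\frac{(\sqrt{2\log m}-C)_+^2}{2\tau_r}\Big\}\tag{2.2}$$
*for all $r>0$ with $\lambda_r\le M$ and $\tau_r\log m\le1/C$.*

**Remark 2.1.** The size of the exceptional set is essential. In the spherical case, the alternatives at which a test beats the $L_2$ test have measure at most $e^{-c/\tau_r}$, by Theorem 2.4 below. The bound (2.2) is smaller than any given power of this number, with $m$ independent of $p$.

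The condition on $\tau_r$ is mild. The usual condition for the asymptotic normality of $Q$, namely $\operatorname{tr}A_r^4=o(\operatorname{tr}^2A_r^2)$, is equivalent to $\tau_r/\lambda_r\to0$; compare Assumption C of Li et al. (2024).

The test $\phi$ may use random or data-driven weights, and it may know the $\Sigma_i$. The test $\psi$ may depend on the $\Sigma_i$, a point that we take up in Section 2.2.

In the spherical case no restriction on $r$ is needed for domination.

**Corollary 2.1.** *Let $G=\Omega^{-1}$ and $\varepsilon,\vartheta\in(0,1)$. There is $C=C(\varepsilon,\vartheta)$ such that, for every level $\vartheta$ test $\phi$ and $2\le m\le N$, some level $\vartheta$ test $\psi$ of the form (2.1) satisfies*
$$\pi_r\{\beta_\phi>\beta_\psi+\varepsilon\}\le\exp\Big\{-\frac{N(\sqrt{2\log m}-C)_+^2}{2r^2}\Big\}\qquad\text{for all }r>0.$$

To discuss sharpness we use the following regime.

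**Assumption A:** $G=\Omega^{-1}$, $k$ is fixed, $p\to\infty$, and $\lambda_r\to\lambda\in(0,\infty)$.

Under Assumption A we write $\tau=\tau_r\asymp p^{-1/2}$. The level $\vartheta$ test based on $Q$ has constant power $b^*$ on the sphere, and $b^*\to b_0=\Phi(\lambda-z_\vartheta)$.

**Theorem 2.2.** *Suppose that Assumption A holds.*

*(i) Let $m\to\infty$ with $m'=\lfloor m\log^2m\rfloor\le N$, and let $0<\varepsilon<1-b_0$. Let $\phi$ be the level $\vartheta$ test based on $\max_{j\le m'}|X_j|$. Uniformly over level $\vartheta$ tests $\psi$ of the form (2.1),*
$$\pi_r\{\beta_\phi>\beta_\psi+\varepsilon\}\ge m^{-(1+o(1))/\tau}.$$

*(ii) Let each $\Sigma_i$ be a multiple of $I_p$, and let $\phi$ be invariant under permutations of the $p$ variables. There is a test $\psi$ of the same size, depending only on $Q$ and the sums $\mathbf 1_p^\top(\bar{\mathbf x}_i-\bar{\mathbf x}_k)$, such that for every $\varepsilon>0$*
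$$\pi_r\{|\beta_\phi-\beta_\psi|>\varepsilon\}\le p^{-(1-o(1))/\tau}.$$

Part (i) shows that the exponent in (2.2) is optimal, and that no test is harder to imitate than the supremum test. Part (ii) singles out the direction $\alpha\propto\mathbf 1_p$ used by Li et al. It applies to all $\ell_q$-norm tests, to higher criticism, and to their combinations.

### 2.2. Unknown covariance matrices

In this subsection $k=2$ and $G=I_p$, so that $\pi_r$ is uniform on a Euclidean sphere. The weight $\Omega^{-2}$ in $Q$ is unavailable when $p\gg n$. We show that it is also unnecessary.

**Assumption B:** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[K^{-1},K]$ for a fixed $K$.

**Assumption C:** $n\to\infty$, $n_1/n$ converges to a limit in $(0,1)$, and $n/p\to0$.

For $O\in SO(p)$, let $\beta_\phi(\delta,O)$ be the power when the covariance matrices are $O\Sigma_1O^\top$ and $O\Sigma_2O^\top$. The matrices $\Sigma_1,\Sigma_2$ need not commute. The test may know them, but it does not know $O$. Probabilities and expectations in $O$ refer to Haar measure. Put
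$$\bar\tau_r=r^2/\operatorname{tr}\Omega,\qquad\bar\lambda_r=r^2/\sqrt{2\operatorname{tr}\Omega^2}.$$

Let $S_i$ be the unbiased sample covariance matrices, and let $\hat\Omega=(S_1/n_1+S_2/n_2)/2$. The Chen–Qin statistic is $T_n=2(\|y\|^2-\operatorname{tr}\hat\Omega)$. Let $\hat\sigma_n^2$ be its usual variance estimator, built from the translation-invariant trace estimators of Li and Chen (2012). It is rotation invariant, and $\hat\sigma_n^2/(8\operatorname{tr}\Omega^2)\to1$ in probability under Assumptions B and C.

**Theorem 2.3.** *Suppose that Assumptions B and C hold. For all $\varepsilon,M,s>0$ there is $m_0=m_0(\varepsilon,M,s,K)$ with the following property. Every sequence of tests $\phi$ has a subsequence along which there exist an integer $m\le m_0$, nonrandom $p\times m$ matrices $U$ with orthonormal columns, and a continuous function $\psi:\mathbb R^{1+m}\to[0,1]$, such that the test*
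$$\hat\psi=\psi\big(T_n/\hat\sigma_n,\ (U^\top\hat\Omega U)^{-1/2}U^\top y\big)$$
*has the following two properties.*

*(i) Its size converges, uniformly in $O$, to $\lim\mathbb E_O\beta_\phi(0,O)$.*

*(ii) With Haar probability tending to one,*
$$\pi_r\{\delta:|\beta_\phi(\delta,O)-\beta_{\hat\psi}(\delta,O)|>\varepsilon\}\le e^{-s^2/(2\bar\tau_r)}\quad\text{for all }r>0\text{ with }\bar\lambda_r\le M.$$

### 2.3. The limits of power enhancement

We first ask how often a test can reach a power $b\in(b_0,1)$. Define $s_b>0$ by
$$s_b^2=\{z_\vartheta+\Phi^{-1}(b)\}^2-\lambda^2 .$$

**Theorem 2.4.** *(i) Under Assumption A, the supremum over all level $\vartheta$ tests satisfies*
$$\tau\log\sup_\phi\pi_r\{\beta_\phi\ge b\}\to-s_b^2/2 .$$
*For any unit vector $e$, this exponent is approached, as $s\downarrow s_b$, by the tests that reject for large values of $\lambda(Q-N)/\sqrt{2N}+s\,e^\top X$.*

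*(ii) In the setting of Section 2.2, let $\bar\lambda_r\to\lambda\in(0,\infty)$. Every sequence of tests with $\limsup\mathbb E_O\beta_\phi(0,O)\le\vartheta$ satisfies*
$$\bar\tau_r\log\pi_r\{\beta_\phi(\cdot,O)\ge b\}\le-s_b^2/2+o_P(1).$$
*This exponent is approached, as $s\downarrow s_b$, by the tests of limiting size $\vartheta$ that reject when*
$$\lambda T_n/\hat\sigma_n+s\,e^\top y/(e^\top\hat\Omega e)^{1/2}>z_\vartheta\sqrt{\lambda^2+s^2}.$$

Thus no random or data-driven choice of $\alpha$ has a better exponent than one fixed direction. Concentration of $\Phi^{-1}(\beta_\phi)$ alone would give $\{z_\vartheta+\Phi^{-1}(b)-\lambda\}^2$ in place of $s_b^2$, which is strictly smaller.

The results do not depend on the rotation invariance of $\pi_r$. Let $\pi_r^\pm$ be the uniform distribution on the $2^N$ weakly dense signals $\theta=(\pm\sqrt\tau,\dots,\pm\sqrt\tau)$.

**Corollary 2.2.** *Under Assumption A with $\lambda<M$, the test $\psi$ of Theorem 2.1 satisfies (2.2) with $\pi_r^\pm$ in place of $\pi_r$ and the exponent multiplied by $1-o(1)$. Theorem 2.4(i) holds for $\pi_r^\pm$, with $e=N^{-1/2}\mathbf 1_N$.*

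The tests in Theorem 2.4 lose a fixed amount of power at most alternatives. Li et al. (2024) and Fan et al. (2015) aim instead at a vanishing loss. The next theorem determines what such a loss can buy.

**Theorem 2.5.** *Suppose that Assumption A holds and $0<\varepsilon<1-b_0$. Let $\eta\to0$ with $\tau\log(1/\eta)\to0$. Among level $\vartheta$ tests with $\int\beta_\phi\,d\pi_r\ge b^*-\eta$,*
$$\sup_\phi\pi_r\{\beta_\phi\ge b^*+\varepsilon\}=\eta^{(1+o(1))/\tau}.$$
*Put $\eta'=\vartheta\eta/2$. For any unit vector $e$, the exponent is attained by the test that rejects when $Q$ exceeds its upper $\vartheta-\eta'$ null quantile or $|e^\top X|>z_{\eta'/2}$. This test loses at most $\eta$ to the $L_2$ test at every alternative.*

**Remark 2.2.** Take $k=2$, $\Sigma_i=B=I_p$, and $\alpha$ with equal entries of order $p^{-3/8}$, as in Li et al. (2024). Their quadratic form is $\|X\|^2+a(e^\top X)^2$ with $a\asymp p^{1/4}$. Its power is
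$$\Phi\big(\lambda+a(e^\top\theta)^2/\sqrt{2p}-z_\vartheta\big)+o(1).$$
It gains $\varepsilon$ only when $(e^\top\theta)^2\gtrsim p^{1/4}$, that is, on a fraction $\exp(-cp^{3/4})$ of the sphere. Thresholding the same projection, with $\eta$ any fixed negative power of $p$, gains on the much larger fraction $\exp(-C\sqrt p\log p)$.

## 3. Conclusions and discussions

One weighted $L_2$-norm and a bounded number of projections reproduce the power function of any test of (1.1). The accuracy is high enough to describe the largest sets on which the $L_2$ test can be improved. This gives a precise form to the unifying role that Li et al. (2024) proposed for these two ingredients.

The results have three limitations. First, a set of small volume can be scientifically important. Very sparse alternatives may lie in the exceptional set, as in Theorem 2.2(i). Second, Theorem 2.3 is proved only for two samples with $p/n\to\infty$. Third, we assume normality. If the errors are a normal vector plus an independent vector with any distribution, the latter acts as a randomization of the test, and Theorem 2.1 still describes every power function. We do not obtain sharp constants for such models, or results for the general factor model.

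## Appendix A. Proofs of main results

### A.1. Two lemmas

For fixed $\Sigma_i$, the within-sample residuals are independent of $X$, and their law does not depend on $\theta$. Averaging over them, we may regard a test as a function of $X$. We view $\pi_r$ as a law for $\theta$. For $|g|\le1$ put $\beta_g(\theta)=\mathbb Eg(\theta+Z)$. This function is 1-Lipschitz, since its gradient is $\mathbb E\{Zg(\theta+Z)\}$.

Call a random element $\xi$ *$\kappa$-concentrated* if $\mathbb Ee^{t(f(\xi)-\mathbb Ef(\xi))}\le e^{\kappa t^2/2}$ for all real $t$ and all 1-Lipschitz $f$. We use three standard examples (Ledoux, 2001, Chapter 5; Meckes, 2019, Chapter 5):

- the uniform law on the unit sphere of $\mathbb R^N$, with $\kappa=1/(N-1)$;
- a density $e^{-V}$ with $\nabla^2V\succeq I/\kappa$;
- Haar measure on $SO(p)$ with the Frobenius metric, with $\kappa=C/p$.

If $\mathbb P(\xi\in\mathcal G)\ge1/2$, the lower tail bound for $f=\operatorname{dist}(\cdot,\mathcal G)$ gives $\mathbb Ef\le\sqrt{2\kappa}$. The upper tail bound then gives
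$$\mathbb P\{\operatorname{dist}(\xi,\mathcal G)\ge s\}\le q(s,\kappa):=\exp\{-(s-\sqrt{2\kappa})_+^2/(2\kappa)\}.\tag{A.1}$$

**Lemma A1.** *Let $\xi$ be $\kappa$-concentrated. Let $h(\xi,x)$ be bounded, measurable, and $L$-Lipschitz in $\xi$ for each $x$. For $a>0$ put $\tilde h(\xi,v)=\mathbb E_Zh(\xi,v+aZ)$. Then*
$$\mathbb E\sup_{\|v\|\le s}|\tilde h(\xi,v)-\mathbb E\tilde h(\xi,v)|\le L\sqrt{\kappa(s^2/a^2+2)}.$$

**Proof.** We may assume that $\mathbb Eh(\xi,x)=0$ for every $x$. A change of measure and Jensen's inequality give, for real $t$,
$$\log\mathbb E_Ze^{th(\xi,aZ)}=\log\mathbb E_Z\exp\Big\{th(\xi,v+aZ)-\frac{v^\top Z}{a}-\frac{\|v\|^2}{2a^2}\Big\}\ge t\tilde h(\xi,v)-\frac{\|v\|^2}{2a^2}.$$
Hence, for $t>0$,
$$t\sup_{\|v\|\le s}|\tilde h(\xi,v)|\le\frac{s^2}{2a^2}+\log\mathbb E_Z\big\{e^{th(\xi,aZ)}+e^{-th(\xi,aZ)}\big\}.$$
By Jensen's inequality and Fubini's theorem, the last term has expectation at most $\log2+t^2L^2\kappa/2$. Optimize over $t$. ∎

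**Lemma A2.** *Let $\xi\in\mathbb R^N$ be $\kappa$-concentrated, let $|g|\le1$, and put $\bar\beta_g(v)=\mathbb E\beta_g(\xi+v)$. Outside an event of probability at most $q(s,\kappa)$, there is a vector $v$ with $\|v\|\le s$ and*
$$|\beta_g(\xi)-\bar\beta_g(v)|\le4(s+1)\sqrt\kappa.$$

**Proof.** Apply Lemma A1 to $h(\xi,x)=\mathbb E_Zg(\xi+x+Z/\sqrt2)$, with $L=\sqrt2$ and $a^2=1/2$. Then $\tilde h(\xi,v)=\beta_g(\xi+v)$. By Markov's inequality, the set
$$\mathcal G=\Big\{\xi_0:\sup_{\|v\|\le s}|\beta_g(\xi_0+v)-\bar\beta_g(v)|\le4(s+1)\sqrt\kappa\Big\}$$
has probability at least $1/2$. By (A.1), outside an event of the stated probability, $\xi=\xi_0+v$ with $\xi_0\in\mathcal G$ and $\|v\|\le s$. ∎

### A.2. Proofs of Theorem 2.1 and Corollary 2.1

Call $r\ge0$ *admissible* if $\lambda_r\le M$ and $\tau_r\le1/2$. For such $r$ write $A=A_r$ and $\tau=\tau_r$, and put
$$P_{r,v}=\mathcal N\big(v,(I-A)^{-1}\big),\qquad P_0=\mathcal N(0,I).$$

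*Step 1: reduction to shifts.* Under $\pi_r$, the vector $\theta$ is distributed as $\xi=\sqrt NA^{1/2}Z/\|Z\|$. This is $\kappa$-concentrated with $\kappa=\tau N/(N-1)\le2\tau$. Moreover,
$$\mathbb E\|\xi-A^{1/2}Z\|\le\sqrt\tau\,\mathbb E\big|\|Z\|-\sqrt N\big|\le\sqrt{2\tau}.\tag{A.2}$$
If $a_j$ are the eigenvalues of $A$, then
$$\mathrm{KL}\big(\mathcal N(v,I+A)\,\|\,P_{r,v}\big)=\tfrac12\sum_j\{-a_j^2-\log(1-a_j^2)\}\le\tfrac12\sum_ja_j^4\le M^2\tau^2.$$
With Pinsker's inequality, these bounds give
$$|\bar\beta_g(v)-\mathbb E_{r,v}g|\le\sqrt{2\tau}+2M\tau.\tag{A.3}$$
By Lemma A2, every $\theta$ outside a set of $\pi_r$-measure at most $q(s,\kappa)$ therefore satisfies
$$|\beta_g(\theta)-\mathbb E_{r,v}g|\le8(s+1)\sqrt\tau+2M\tau\quad\text{for some }\|v\|\le s.\tag{A.4}$$

*Step 2: the cost of a shift.* The likelihood ratio $L=dP_{r,v}/dP_0$ is a function of $Q$ and of the linear form $v^\top(I-A)X$. Put $D=A(I-A)^{-1}$, so that $\|D\|\le1$ and $\|D\|_F^2\le8M^2$. Under $P_{r,v}$, $\log L$ is distributed as
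$$\tfrac12\|v\|^2+v^\top(I+D)^{1/2}Z+\tfrac12\{Z^\top DZ-\log\det(I+D)\}.$$
For $\|v\|\le s$, its mean is at most $s^2/2+2M^2$ and its variance is at most $2s^2+4M^2$. By Chebyshev's inequality, there is $C_1=C_1(\varepsilon,M)$ with
$$P_{r,v}\{\log L>(s+C_1)^2/2\}\le\varepsilon^2/8.$$
If $|g|\le1$ and $|\mathbb E_{r,v}g|>\varepsilon/2$, then $\mathbb E_{r,v}g^2>\varepsilon^2/4$. Hence, for some $C_2=C_2(\varepsilon,M)$,
$$\mathbb E_0g^2\ge(\varepsilon^2/8)\,e^{-(s+C_1)^2/2}\ge e^{-(s+C_2)^2/2}.\tag{A.5}$$

*Step 3: choice of the projections.* We shall take $C\ge C_2+3$. If $\sqrt{2\log m}\le C$, then (2.2) is trivial and a constant test will do. Otherwise put $s=\sqrt{2\log m}-C_2$, so that the right side of (A.5) is $1/m$.

Let $\mathcal F_0=\sigma(Q)$ and $\psi_j=\mathbb E_0(\phi\mid\mathcal F_j)$. Suppose that $|\mathbb E_{r,v}(\phi-\psi_j)|>\varepsilon/2$ for some admissible $r$ and some $\|v\|\le s$. Let $\mathcal F_{j+1}$ be generated by $\mathcal F_j$ and $v^\top(I-A_r)X$. The corresponding $L$ is $\mathcal F_{j+1}$-measurable, so $\mathbb E_{r,v}\psi_{j+1}=\mathbb E_{r,v}\phi$. By (A.5),
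$$\mathbb E_0(\psi_{j+1}-\psi_j)^2\ge1/m.$$
The increments are orthogonal, and their second moments sum to at most $\operatorname{Var}_0\phi\le1$. The procedure therefore stops after at most $m$ steps. The final test $\psi$ has the form (2.1), has the same size as $\phi$, and satisfies
$$|\mathbb E_{r,v}(\phi-\psi)|\le\varepsilon/2\quad\text{for all admissible }r\text{ and all }\|v\|\le s.\tag{A.6}$$

*Step 4: conclusion.* Apply (A.4) to $g=\phi-\psi$. For large $C$, the conditions $\lambda_r\le M$ and $\tau\log m\le1/C$ make $r$ admissible and make the right side of (A.4) at most $\varepsilon/2$. By (A.6), $\pi_r\{|\beta_g|>\varepsilon\}\le q(s,\kappa)$. Since $\kappa\le1$ and $s\le N$,
$$(s-\sqrt{2\kappa})\sqrt{1-1/N}\ge s-3.$$
Thus $q(s,\kappa)\le\exp\{-(s-3)^2/(2\tau)\}$, which proves Theorem 2.1. ∎

For Corollary 2.1, let $\chi$ be the test of level $\varepsilon\vartheta/2$ based on $Q$. The statistic $Q$ has mean $N+r^2$ and variance $2N+4r^2$. By Chebyshev's inequality, $\chi$ has power at least $1-\varepsilon$ whenever $\lambda_r>M$, for some $M=M(\varepsilon,\vartheta)$. Apply Theorem 2.1 with $\varepsilon/2$ and this $M$, and replace $\psi$ by $\max\{(1-\varepsilon/2)\psi,\chi\}$. This test has level $\vartheta$.

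When $\lambda_r\le M$ we have $\tau_r\log m\le M\sqrt{2/N}\log N$, so the theorem applies for all large $N$. For the remaining $N$, enlarge $C$ until the bound is trivial. ∎

### A.3. Proof of Theorem 2.2

On the Euclidean sphere of radius $r$, a coordinate $e^\top\theta$ has density of order $\tau^{-1/2}(1-t^2/r^2)^{(N-3)/2}$. Integrate it over $[s,s+\sqrt\tau]$. For $s$ bounded away from zero with $s=o(r)$, this gives
$$\pi_r\{s\le e^\top\theta\le s+1\}\ge\exp\{-(1+o(1))s^2/(2\tau)\}.\tag{A.7}$$

(i) Let $E$ be the span of the directions used by $\psi$, in the coordinates $X$. Some $j\le m'$ has $\|\Pi_Ee_j\|^2\le m/m'$. Put
$$s=\sqrt{2\log(2m'/\vartheta)}+(\log m)^{1/4},\qquad\mathcal C=\{s\le\theta_j\le s+1\}.$$
Then $\beta_\phi\to1$ uniformly on $\mathcal C$, and $\pi_r(\mathcal C)\ge m^{-(1+o(1))/\tau}$ by (A.7).

Let $\xi\sim\pi_r$, and let $\theta$ have law $\pi_r(\cdot\mid\mathcal C)$. Couple them so that their components orthogonal to $e_j$ point in the same direction. Then
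$$\|\Pi_E(\theta-\xi)\|\le(s+1)\sqrt{m/m'}+|\xi_j|+\{(s+1)^2+\xi_j^2\}/r=o_P(1).$$
Both vectors have norm $r$, and $\|\Pi_E\xi\|=o_P(r)$. Hence also $\|\Pi_{E^\perp}\theta\|-\|\Pi_{E^\perp}\xi\|=o_P(1)$.

The function $\beta_\psi$ is 1-Lipschitz and invariant under rotations that fix $E$ pointwise. Therefore $\mathbb E\beta_\psi(\theta)=\mathbb E\beta_\psi(\xi)+o(1)$. The likelihood ratio of the $\pi_r$-mixture increases with $Q$, so the Neyman–Pearson lemma gives $\mathbb E\beta_\psi(\xi)\le b^*$. Choose $b'\in(b_0,1-\varepsilon)$. By Markov's inequality, $\beta_\psi\le b'$ on a fraction of $\mathcal C$ that is bounded away from zero. This proves (i).

(ii) Write $X$ as a $p\times(k-1)$ matrix. Let $\psi$ be the null conditional expectation of $\phi$ given $Q$ and the column sums, and put $g=\phi-\psi$. Fix $\gamma\in(0,1)$. By (A.4), it suffices to show that $\mathbb E_{r,v}g\to0$ uniformly over $\|v\|_F^2\le2(1-\gamma)\log p$.

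Write $v=u+w/\sqrt{1-\tau}$, where $u$ has equal rows and $w$ has zero column sums. Then $\mathbb E_{r,u}g=0$. Put $\ell_w=\exp(\langle w,Z\rangle-\|w\|_F^2/2)$, and let $\sigma$ be a uniform permutation of the rows. Since $g$ is permutation invariant,
$$|\mathbb E_{r,v}g|\le\mathbb E\,|\mathbb E_\sigma\ell_{\sigma w}-1|.$$
Let $\tilde\ell_w=\ell_w1\{\ell_w\le p^{1-\gamma/2}\}$. Then $\mathbb E\tilde\ell_w\to1$, and
$$\mathbb E\tilde\ell_w\tilde\ell_{\sigma w}\le\min\{e^{\langle w,\sigma w\rangle},p^{1-\gamma/2}\}.$$
The variance formula for a linear permutation statistic gives $\mathbb E_\sigma\langle w,\sigma w\rangle^2\le\|w\|_F^4/(p-1)$. Split according to whether $\langle w,\sigma w\rangle$ exceeds $p^{-\gamma/8}$. We obtain
$$\mathbb E(\mathbb E_\sigma\tilde\ell_{\sigma w})^2\le\exp(p^{-\gamma/8})+\frac{4p^{1-\gamma/4}\log^2p}{p-1}\to1.$$
Thus $\mathbb E_\sigma\tilde\ell_{\sigma w}\to1$ in $L_2$, and $\mathbb E_\sigma\ell_{\sigma w}\to1$ in $L_1$. ∎

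### A.4. Proof of Theorem 2.3

Rescale $y$ and $\delta$ so that $\operatorname{tr}\Omega=p$. The eigenvalues of $\Omega$ then lie in $[K^{-2},K^2]$. Put $a^2=K^{-2}/2$ and $\Omega_O=O\Omega O^\top$. Index the radius by $\lambda=\bar\lambda_r\in[0,M]$, and write $\tau=\bar\tau_r=r^2/p=O(p^{-1/2})$.

A test is a function of $y$ and an independent $p\times(n-2)$ matrix $R$ of residuals. The columns of $R$ are independent, and $n_i-1$ of them have law $\mathcal N(0,O\Sigma_iO^\top)$. We use repeatedly that $\mathrm{KL}(\mathcal N(0,S)\|\mathcal N(0,S'))\le C\|S-S'\|_F^2$ when the eigenvalues of $S$ and $S'$ are bounded above and away from zero.

Let $B_g(\lambda,v,O)$ be the mean of $g(y,R)$ when $y\sim\mathcal N(v,\Omega_O+\tau I)$, and let $\bar B_g(\lambda,v)$ be its Haar average. Fix $s_1>s$. For each $O$, the noise in $y$ contains an independent component $aZ$. Hence Lemma A2, rescaled by $a$, and (A.2) apply. For large $p$, outside a set of $\pi_r$-measure at most $e^{-s^2/(2\tau)}$,
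$$\beta_g(\delta,O)=B_g(\lambda,v,O)+o(1)\quad\text{for some }\|v\|\le s_1.\tag{A.8}$$
The error is uniform in $|g|\le1$, $O$ and $\lambda$.

Write $\Psi(\lambda,u)=\mathbb E\psi\{(\lambda,u)+Z\}$. By (A.8) with $g=\phi-\hat\psi$, part (ii) follows if, with Haar probability tending to one,
$$\sup_{\lambda\le M,\ \|v\|\le s_1}|B_g(\lambda,v,O)-\Psi(\lambda,U^\top v)|\le\varepsilon/3\quad\text{for }g=\phi\text{ and }g=\hat\psi.\tag{A.9}$$

*Step 1: removing $O$.* Fix $\lambda$. Let $h(O,x)=\mathbb Eg(x+\zeta,R)$, where $\zeta\sim\mathcal N(0,\Omega_O+\tau I-a^2I)$. By Pinsker's inequality, $h$ is $C\sqrt n$-Lipschitz in $O$. Lemma A1 gives
$$\mathbb E_O\sup_{\|v\|\le s_1}|B_g(\lambda,v,O)-\bar B_g(\lambda,v)|\le C\sqrt{n/p}\to0.$$
Pinsker's inequality also shows that $B_g$ is $C$-Lipschitz in $\lambda$. The supremum may therefore be taken over $\lambda\le M$ as well. It remains to prove (A.9) for $\bar B_g$, with a bound smaller than $\varepsilon/3$.

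*Step 2: the subspace.* We can write $\bar B_\phi(\lambda,v)=\mathbb Ef_\lambda(v/a+Z)$ with $0\le f_\lambda\le1$. For a subspace $E$, the function $\mathbb E_0(f_\lambda\mid\Pi_EX)$ has mean $\bar B_\phi(\lambda,\Pi_Ev)$ under $\mathcal N(v/a,I)$.

Take a finite grid of values of $\lambda$, and start from $E=\{0\}$. Whenever the two means differ by more than $\varepsilon/12$, at a grid point and some $\|v\|\le s_1$, add $v$ to $E$. By (A.5) with $r=0$ and $\varepsilon/6$ in place of $\varepsilon$, each addition increases
$$\sum_{\lambda\text{ in the grid}}\mathbb E_0\{\mathbb E_0(f_\lambda\mid\Pi_EX)^2\}$$
by a fixed positive amount. For a fine enough grid, we thus obtain $E$ of dimension at most $m_0$ with
$$|\bar B_\phi(\lambda,v)-\bar B_\phi(\lambda,\Pi_Ev)|\le\varepsilon/6\qquad(\lambda\le M,\ \|v\|\le s_1).\tag{A.10}$$
Pass to a subsequence on which $\dim E=m$ is constant, and let the columns of $U$ be an orthonormal basis of $E$.

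*Step 3: the limit experiment.* Let $v=Uu$ with $\|u\|\le s_1$. The Haar-averaged law of $(y,R)$ is invariant under rotations that fix $E$ pointwise. We may average $\phi$ over these rotations without changing $\bar B_\phi(\lambda,Uu)$.

Let $F$ be the span of $E$ and the columns of $R$, and let $F'=F\cap E^\perp$. Given $R$, an invariant test depends on $y$ only through $\Pi_Fy$ and $\|y\|$. It is thus a function of
$$(R,\Pi_{F'}y),\qquad T=\frac{\|y\|^2-\operatorname{tr}\Omega}{\sqrt{2\operatorname{tr}\Omega^2}},\qquad U^\top y.$$
We claim that their joint law is within $o(1)$ in total variation of
$$\mathcal L_0\otimes\mathcal N(\lambda,1)\otimes\mathcal N(u,I_m),\tag{A.11}$$
uniformly in $(\lambda,u)$. Here $\mathcal L_0$ is the Haar-averaged null law of $(R,\Pi_{F'}y)$.

Condition on $(O,R)$. The vector $\Pi_Fy$ is normal with mean $Uu$. Its covariance differs from $\Pi_E+\Pi_{F'}\Omega_O\Pi_{F'}$, in Frobenius norm, by at most
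$$\tau\sqrt{n+m}+\|U^\top\Omega_OU-I_m\|_F+2\|\Pi_{F'}\Omega_OU\|_F.$$
The first term tends to zero. The second does so in probability, by concentration on $SO(p)$.

For the third term, orthogonalize the columns of $R$ successively, starting from $E$, to obtain a basis $(w_j)$ of $F'$. Given $O$ and the earlier columns, $w_j$ is centered normal on a space of dimension at least $p-n-m$, with covariance eigenvalues in $[K^{-1},K]$. By the Cauchy–Schwarz inequality,
$$\mathbb E\{(c^\top w_j)^2/\|w_j\|^2\mid O\}\le C\|c\|^2/p$$
for each column $c$ of $\Omega_OU$. Summing over $j$ shows that the third term is $O_P(\sqrt{n/p})$.

Now condition also on $\Pi_Fy$. Then $y\sim\mathcal N(\mu,V)$, where $\Omega_O+\tau I-V$ is the covariance of $\mu$ given $(O,R)$. This difference has bounded norm and rank at most $n+m$. Hence the conditional mean and variance of $\|y\|^2$ are
$$\|\mu\|^2+\operatorname{tr}V=\operatorname{tr}\Omega+r^2+O_P(\sqrt n),$$
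$$2\operatorname{tr}V^2+4\mu^\top V\mu=2\operatorname{tr}\Omega^2+o_P(p).$$
Theorem 2.2 of Chatterjee (2009) bounds the total variation distance between a smooth function $f(Z)$ and the normal law with the same mean and variance by
$$2\sqrt5\,(\mathbb E\|\nabla f\|^4)^{1/4}(\mathbb E\|\nabla^2f\|^4)^{1/4}/\operatorname{Var}f.$$
For $f(Z)=\|\mu+V^{1/2}Z\|^2$ this is $O_P(p^{-1/2})$. The conditional law of $T$ is therefore within $o_P(1)$ of $\mathcal N(\lambda,1)$, which proves the claim.

Integrating out $\mathcal L_0$ gives functions $\psi_p:\mathbb R^{1+m}\to[0,1]$ with
$$\bar B_\phi(\lambda,Uu)=\mathbb E\psi_p\{(\lambda,u)+Z\}+o(1).$$
A subsequence of $\psi_p$ converges weakly in Gaussian $L_2$. The power functions are 1-Lipschitz, so they converge uniformly on compact sets. Apply the Ornstein–Uhlenbeck semigroup to the limit for a short time. This gives a continuous $\psi$ with the same null mean, whose power differs by at most $\varepsilon/12$ on the relevant compact set. Together with (A.10), this proves (A.9) for $\phi$. It also gives $\Psi(0,0)=\lim\mathbb E_O\beta_\phi(0,O)$.

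*Step 4: estimated parameters.* We have $\operatorname{tr}\hat\Omega-\operatorname{tr}\Omega=O_P(\sqrt{p/n})$ and $U^\top(\hat\Omega-\Omega_O)U=o_P(1)$, uniformly in $O$. Under the averaged law, the arguments of $\hat\psi$ are thus $(T,U^\top y)+o_P(1)$. Replacing $v$ by $\Pi_Ev$ leaves $U^\top y$ unchanged and changes $T$ by $O_P(p^{-1/2})$. Now (A.11) and the continuity of $\psi$ give (A.9) for $\hat\psi$.

Finally, the conditional normal approximation of Step 3, with $F=E$, holds uniformly in $O$. Under $H_0$ the arguments of $\hat\psi$ therefore converge in law to $\mathcal N(0,I_{1+m})$, uniformly in $O$. This proves (i). ∎

### A.5. Proof of Theorem 2.4

(i) Let $s<s_b$. Under $P_0$, uniformly in $\|v\|\le s$,
$$\log\frac{dP_{r,v}}{dP_0}=\lambda\frac{Q-N}{\sqrt{2N}}+v^\top X-\frac{\lambda^2+\|v\|^2}{2}+o_P(1).$$
The first two terms are asymptotically independent and normal. By the Neyman–Pearson lemma, every level $\vartheta$ test satisfies
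$$\mathbb E_{r,v}\phi\le\Phi\big(\sqrt{\lambda^2+s^2}-z_\vartheta\big)+o(1).$$
The limit is less than $b$. By (A.4),
$$\pi_r\{\beta_\phi\ge b\}\le\exp\{-(1-o(1))s^2/(2\tau)\}.$$

Now let $s>s_b$. Uniformly on $\{s\le e^\top\theta\le s+1\}$, the pair $((Q-N)/\sqrt{2N},e^\top X)$ is asymptotically normal with mean $(\lambda,e^\top\theta)$ and covariance $I_2$. On this set the stated test has limiting power at least $\Phi(\sqrt{\lambda^2+s^2}-z_\vartheta)>b$. Apply (A.7).

(ii) Let $s<s_1<s_b$. Along any subsequence, apply the construction of Section A.4 with a small $\varepsilon$. Since $\Psi(0,0)\le\vartheta$, the Neyman–Pearson lemma gives
$$\Psi(\lambda,u)\le\Phi\big(\sqrt{\lambda^2+s_1^2}-z_\vartheta\big)<b\qquad(\|u\|\le s_1).$$
By (A.8) and (A.9), $\pi_r\{\beta_\phi(\cdot,O)\ge b\}\le e^{-s^2/(2\bar\tau_r)}$ with probability tending to one along a further subsequence. This proves the upper bound.

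For the lower bound, normalize as in Section A.4. Then $e^\top\Omega_Oe\to1$ in Haar probability. The cross term $2\delta^\top(y-\delta)$ in $\|y\|^2$ is $O_P(r)=o_P(\sqrt p)$. The null limit in Step 4 of that section therefore gives the same bivariate normal approximation as in (i), and (A.7) applies. ∎

### A.6. Proof of Corollary 2.2

Let $|g|\le1$, and let $s\le\sqrt{2\log N}$ be bounded away from zero. Put $J=\{\mathbb E_{r,v}g:\|v\|\le s\}$. For fixed $\gamma>0$, let $\Theta$ be the set of sign patterns with $\operatorname{dist}(\beta_g(\theta),J)>\gamma$. We show that
$$\pi_r^\pm(\Theta)\le\exp\{-(1-o(1))s^2/(2\tau)\}.\tag{A.12}$$
This replaces (A.4) in the proofs of Theorems 2.1 and 2.4(i). For the lower bound, (A.7) is replaced by the moderate deviation estimate for a sum of random signs, which applies because $s/\sqrt\tau\asymp N^{1/4}$ for fixed $s$.

The coordinates of $\pi_r^\pm*\mathcal N(0,I)$ and of $P_{r,0}$ have densities $e^{-\tau/2}\cosh(\sqrt\tau x)$ and $\sqrt{1-\tau}\,e^{\tau x^2/2}$ with respect to $\mathcal N(0,1)$. The logarithm of their ratio is bounded in absolute value by $C\tau^2(1+x^4)$. The squared Hellinger distance between the two product laws is therefore $O(N\tau^4)=o(1)$.

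Put $t=\sqrt\tau$ and $\nu=\pi_r^\pm*\mathcal N(0,tI)$. Each coordinate of $\nu$ has density proportional to $e^{-x^2/(2t)}\cosh x$, so $\nu$ is $t/(1-t)$-concentrated. Define
$$\tilde\beta(x)=\mathbb Eg(x+\sqrt{1-t}\,Z),\qquad\mathcal B=\{x:\operatorname{dist}(\tilde\beta(x),J)>\gamma/2\}.$$
Since $s^2t\to0$, Lemma A2, rescaled by $\sqrt{1-t}$, and the Hellinger bound give
$$\nu(\mathcal B)\le\exp\{-(1-o(1))s^2/(2t)\}.$$

Assume that $\Theta$ is nonempty, and let $\nu'=\pi_r^\pm(\cdot\mid\Theta)*\mathcal N(0,tI)$. The variable $\tilde\beta(\theta+\sqrt tZ)$ has mean $\beta_g(\theta)$ and variance at most $t/(1-t)$. Hence $\nu'(\mathcal B)\to1$, and data processing gives
$$\mathrm{KL}(\nu'\|\nu)\ge\nu'(\mathcal B)\log\{1/\nu(\mathcal B)\}-\log2\ge(1-o(1))s^2/(2t).$$

For an upper bound, consider one coordinate whose sign has mean $u$. Its divergence from a fair sign is $\sum_{j\ge1}u^{2j}/\{2j(2j-1)\}$. After the noise is added, the density ratio becomes $1+u\tanh x$. The $j$th term is then multiplied by $\mathbb E_\nu\tanh^{2j}x_1\le t+\tau$. So the divergence contracts by at least this factor. A KL contraction bound relative to a fixed input law holds with the same constant for products of that law and channel (Raginsky, 2016). Therefore
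$$\mathrm{KL}(\nu'\|\nu)\le(t+\tau)\log\{1/\pi_r^\pm(\Theta)\}.$$
Since $t^2=\tau$, the last two displays give (A.12). ∎

### A.7. Proof of Theorem 2.5

The upper bound starts from the stability of the Neyman–Pearson lemma. Hansen et al. (2026) use a related rigidity argument for covariance tests.

Let $\bar P=\pi_r*\mathcal N(0,I)$ and $L=d\bar P/dP_0$. The function $L$ increases with $Q$, so the $L_2$ test is $\phi^*=1\{L>c\}$ for some $c$. For any test $\phi$ in the supremum,
$$\mathbb E_0\{|\phi-\phi^*|\,|L-c|\}=\mathbb E_0\{(\phi^*-\phi)(L-c)\}\le\eta.$$
By (A.3), $\bar P$ is within $o(1)$ of $P_{r,0}$ in total variation. Hence $\log L$ has a nondegenerate normal limit under $\bar P$. For a small fixed $\gamma$ and large $N$, the event $\mathcal D=\{|L-c|\le\gamma L\}$ therefore has $\bar P(\mathcal D)\le\varepsilon/2$. By rotation invariance, it has this same probability at every $\theta$ on the sphere.

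Put $g=|\phi-\phi^*|1_{\mathcal D^c}$. Then $\int\beta_g\,d\pi_r\le\eta/\gamma$, so $\mathcal G=\{\beta_g\le2\eta/\gamma\}$ has measure at least $1/2$. If $\beta_\phi(\theta)\ge b^*+\varepsilon$, then $\beta_g(\theta)\ge\varepsilon/2$. The Neyman–Pearson lemma gives
$$\beta_g(\theta)\le\Phi\{\Phi^{-1}(\beta_g(\theta'))+\|\theta-\theta'\|\}\quad\text{for all }\theta'.$$
Every such $\theta$ therefore satisfies
$$\operatorname{dist}(\theta,\mathcal G)\ge\Phi^{-1}(\varepsilon/2)-\Phi^{-1}(2\eta/\gamma)=(1+o(1))\sqrt{2\log(1/\eta)}.$$
The upper bound follows from (A.1).

The proposed test has level $\vartheta$ by the union bound. It rejects whenever $\phi^*$ does, except possibly on a spherical shell of null probability $\eta'$. For any radius of the alternative, the mixture likelihood ratio is at most $1/(\vartheta-\eta')\le2/\vartheta$ on this shell, by monotonicity and Markov's inequality. By rotation invariance, the loss of power is at most $2\eta'/\vartheta=\eta$ at every alternative.

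Finally, choose $c_1$ with $\Phi(c_1)>b_0+\varepsilon$, and put $s=z_{\eta'/2}+c_1$. The power is at least $\Phi(c_1)$ on $\{e^\top\theta\ge s\}$. We have $s^2\sim2\log(1/\eta)=o(1/\tau)=o(r^2)$, so (A.7) gives the matching lower bound. ∎
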